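# Exact Confidence Bands for Independent, Non-Identically Distributed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free confidence bands are calibrated on i.i.d. samples, yet they are often needed for data pooled from different sources. For independent observations with arbitrary laws, the classical guarantees on the average distribution are either asymptotic or lose a factor $e$ in the error probability. We show that no loss of level is necessary. After a deterministic recentering that does not depend on the sources, every order-statistic band keeps its exact i.i.d. coverage, at every sample size and every level. This follows from a van der Waerden-type inequality for count constraints, which holds for a class of sets if and only if its dual VC dimension is at most one. We deduce that the Kolmogorov–Smirnov statistic of any $n$ independent observations is stochastically dominated by the i.i.d. statistic plus $C/n$, and that the order $1/n$ cannot be improved.

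## 1 Introduction

**Uniform deviation bounds** for the empirical distribution function let a learner choose a threshold after seeing the data. They underlie calibration-conditional conformal inference (Bates et al., 2023) and the control of quantile-based risks (Snell et al., 2023). For continuous i.i.d. data the theory is exact: the coverage of a band does not depend on the distribution, and it can be computed from uniform samples.

**Heterogeneous data** fall outside this theory. When a sample is pooled from several clients, sites or periods, the observations may be independent while their laws differ. The natural target is then the average law. Heterogeneity reduces the variance of every empirical mean, which suggests that i.i.d. sampling is the least favorable case. This paper gives that principle a finite-sample form for uniform deviations.

**Setup.** Let $X_1,\dots,X_n$ be independent with unknown laws $P_1,\dots,P_n$, and let $\bar P=n^{-1}\sum_iP_i$. For real-valued data, $\bar F$ is the distribution function of $\bar P$, $F_n$ is the empirical distribution function, and
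$$D_n^{\rm het}=\sup_x|F_n(x)-\bar F(x)|.$$
We write $D_n$ for the same statistic computed on i.i.d. uniform variables $U_1,\dots,U_n$. An *order-statistic band* consists of numbers $0\le a_j\le b_j\le1$, and its i.i.d. coverage is
$$\gamma=\mathbb P\big(a_j\le U_{(j)}\le b_j\ \text{for all } j\big).\tag{1}$$
We ask whether the coverage $\gamma$, and in particular the exact law of $D_n$, can be carried over to arbitrary $P_1,\dots,P_n$.

We make three **contributions**.

- We prove a comparison between heterogeneous and i.i.d. sampling with constant one, and characterize the classes of sets for which it holds (Section 2).
- We turn any band into a band for $\bar F$ with coverage at least $\gamma$, with no restriction on $n$, $\gamma$ or the sources (Section 3).
- Without recentering, we prove $\mathbb P(D_n^{\rm het}>\varepsilon+C/n)\le\mathbb P(D_n>\varepsilon)$ for all $n$ and $\varepsilon$, with a universal constant $C$. The inequality fails for every $C<1/2$ (Section 4).

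**Related Works.** For i.i.d. data, $\mathbb P(D_n>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Dvoretzky et al., 1956; Massart, 1990; see Reeve, 2024, for a short proof). For a single threshold, Hoeffding (1956) proved that i.i.d. sampling minimizes the probability of every integer interval containing the expected count. For all thresholds at once, the convexity argument of Bretagnolle (1981), combined with Massart's bound, gives
$$\mathbb P(D_n^{\rm het}>\varepsilon)\le2e\cdot e^{-2n\varepsilon^2}.\tag{2}$$
Gaussian limits of the heterogeneous empirical process have smaller covariance than the Brownian bridge, so the inequality of Anderson (1955) makes the Kolmogorov–Smirnov test asymptotically conservative. Shorack and Wellner (1986, Chapter 25) present this theory. The same sampling model appears in distribution testing (Garg et al., 2023; De Palma et al., 2025).

Our main tools are the capacity method that Gurvits (2008, 2009) developed for the van der Waerden inequality, and Lorentzian polynomials (Brändén and Huh, 2020; see also Anari et al., 2018). Replacing symmetry by a barycenter condition is familiar from Gaussian correlation inequalities (Szarek and Werner, 1999; Nakamura and Tsuji, 2025). The resolvent estimates of Appendix C follow a standard scheme from numerical analysis (Thomée, 2006).

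**Notation.** For $x\in\mathcal X^n$ and $A\subset\mathcal X$, let $N_x(A)=\#\{i:x_i\in A\}$. For $y\in[0,1]^n$, $F^y$ is the empirical distribution function of $y$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 From I.I.D. to Heterogeneous Sampling

**Band events.** Let $\mathcal A$ be a countable class of measurable subsets of $\mathcal X$. A *band event* over $\mathcal A$ is a set
$$K=\{x\in\mathcal X^n:\ l_A\le N_x(A)\le u_A\ \text{for all }A\in\mathcal A\}.$$
If $\nu$ is a probability measure with $\nu^{\otimes n}(K)>0$, let $\nu_K$ be the law of one coordinate under $\nu^{\otimes n}(\,\cdot\mid K)$. We use the following condition, which says that the dual VC dimension of $\mathcal A$ is at most one.

**H1.** For all $A,B\in\mathcal A$, at least one of $A\cap B$, $A\setminus B$, $B\setminus A$ and $(A\cup B)^c$ is empty.

Thresholds, partitions and hierarchies of nested groups all satisfy H1.

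**Theorem 2.1.** *Assume H1. Let $K$ be a band event and let $\nu^{\otimes n}(K)>0$. If $\bar P=\nu_K$, then*
$$(P_1\otimes\dots\otimes P_n)(K)\ \ge\ \nu^{\otimes n}(K).$$

The proof is in Appendix A. An i.i.d. sample from $\bar P$ draws a multinomial number of points from each source, whereas our sample draws exactly one. Both probabilities are encoded by the polynomial $z\mapsto(\sum_iz_iP_i)^{\otimes n}(K)$: the first as a value, the second as the coefficient of $z_1\cdots z_n$. Gurvits's inequality bounds this coefficient from below at the price of a factor $n!/n^n$. That factor is exactly the multinomial probability of drawing one point per source, so it cancels.

The condition H1 is also necessary.

**Theorem 2.2.** *Suppose H1 fails, and let $n\equiv2\pmod 4$. There are a band event $K$ and laws $\nu,P_1,\dots,P_n$ with $\bar P=\nu_K=\nu$ and $\nu^{\otimes n}(K)>0$, but $(P_1\otimes\dots\otimes P_n)(K)=0$.*

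**Symmetric events.** When symmetry forces $\nu_K=\nu$, Theorem 2.1 compares the two sampling schemes at the same average law.

**Corollary 2.3.** *Let $A_1,\dots,A_k$ partition $\mathcal X$, with $\bar P(A_r)=1/k$ for all $r$. For all $l\le u$, the probability that $l\le N_X(A_r)\le u$ for every $r$ is smallest under i.i.d. sampling. In particular, $\max_r|N_X(A_r)-n/k|$ is stochastically largest under i.i.d. sampling.*

This is Theorem 2.1 applied to the cell labels, with $\nu$ uniform. The case $n=k$, $l=u=1$ is the van der Waerden inequality for permanents of doubly stochastic matrices.

## 3 Recentered Confidence Bands

**Construction.** For an order-statistic band, $\nu_K$ usually differs from $\nu$. On the real line, a monotone change of variable removes the mismatch.

> **Algorithm 1 (Recentering).**
> **Input:** a band $(a_j,b_j)_{j\le n}$ with i.i.d. coverage $\gamma>0$.
> 1. Compute $T(t)=\mathbb P\big(U_1\le t\mid a_j\le U_{(j)}\le b_j\text{ for all }j\big)$.
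> 2. Return the band $(T(a_j),T(b_j))_{j\le n}$.

The algorithm uses no data. The density of $T$ is constant between consecutive endpoints of the band, and each of its values is $\gamma^{-1}$ times a band probability for $n-1$ uniform points.

**Theorem 3.1.** *For any independent real random variables $X_1,\dots,X_n$,*
$$\mathbb P\Big(\bar F(X_{(j)})\ge T(a_j)\ \text{ and }\ \bar F(X_{(j)}-)\le T(b_j)\ \text{ for all }j\Big)\ \ge\ \gamma .$$

Applied to the Kolmogorov–Smirnov band, the construction shows that $F_n$ concentrates around a deterministic function at least as well as it does for i.i.d. data.

**Corollary 3.2.** *For every $n$ and $\varepsilon$ there is a nondecreasing $H:[0,1]\to[0,1]$, depending only on $(n,\varepsilon)$, such that for all $P_1,\dots,P_n$,*
$$\mathbb P\Big(\sup_x|F_n(x)-H(\bar F(x))|>\varepsilon\Big)\le\mathbb P(D_n>\varepsilon)\le2e^{-2n\varepsilon^2}.$$

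Both results are proved in Appendix B.

**Remark 3.3.** Suppose the $X_i$ are non-conformity scores pooled from several clients. The prediction set with threshold $X_{(j)}$ has calibration-conditional coverage $\bar F(X_{(j)})$ on the mixture that weights the clients by their sample sizes. Theorem 3.1 bounds these coverages for all $j$ simultaneously. It uses every score and does not need to know which client supplied it.

## 4 Guarantees for the Kolmogorov–Smirnov Statistic

**An explicit bound.** Controlling the distance from $T$ to the identity gives bands centered at $F_n$.

**Corollary 4.1.** *For all $n$, all $P_1,\dots,P_n$ and all $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$D_n^{\rm het}\le\Big(1+\frac{\delta}{2(1-\delta)}\Big)\sqrt{\frac{\log(2/\delta)}{2n}}.$$

At $\delta=0.05$ this radius exceeds Massart's i.i.d. radius by $2.6\%$, compared with $12.7\%$ for (2). The proof is in Appendix B.

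**Stochastic domination.** The correction in Corollary 4.1 has order $n^{-1/2}$. For a two-sided band, the effects of the two boundaries cancel at that order. Quantifying this cancellation uniformly in the width of the band gives the next result.

**Theorem 4.2.** *There is a universal constant $C$ such that, for all $n$, all $P_1,\dots,P_n$ and all $\varepsilon\ge0$,*
$$\mathbb P\big(D_n^{\rm het}>\varepsilon+C/n\big)\le\mathbb P(D_n>\varepsilon).\tag{3}$$
*For each $C<1/2$ and all sufficiently large $n$, (3) fails for some $\varepsilon$ and some $P_1,\dots,P_n$.*

Thus every exact Kolmogorov–Smirnov critical value remains valid under arbitrary heterogeneity once it is raised by $C/n$, the weight of a bounded number of observations. The proof is in Appendix C.

## 5 Conclusion

For independent observations, heterogeneity costs no coverage once a band is recentered. Without recentering, it costs the Kolmogorov–Smirnov statistic a shift of order $1/n$ in the worst case. The underlying comparison holds precisely for classes of dual VC dimension at most one.

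Our constant in (3) is not explicit, and the example showing that a shift is needed has $n\varepsilon<1$. We do not determine whether the shift can be dropped when $n\varepsilon\ge1$.

## A The Comparison Inequality

### A.1 Lorentzian polynomials and capacity

A set $J\subset\{\alpha\in\mathbb N^k:\sum_a\alpha_a=n\}$ is *M-convex* if, whenever $\alpha,\beta\in J$ and $\alpha_a>\beta_a$, there is an index $b$ with $\alpha_b<\beta_b$ and $\alpha-e_a+e_b\in J$.

Lorentzian polynomials form a class of homogeneous polynomials with nonnegative coefficients. We need only three of their properties, all from Brändén and Huh (2020, Theorems 3.10, 2.10 and 2.30).

- **(L1)** If $J$ is M-convex, then $f_J(w)=\sum_{\alpha\in J}w^\alpha/\alpha!$ is Lorentzian.
- **(L2)** The class is closed under partial derivatives and under linear substitutions with nonnegative coefficients.
- **(L3)** A nonzero Lorentzian polynomial $p$ of degree $d\ge1$ is log-concave on the positive orthant. By homogeneity, $p^{1/d}$ is concave there.

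The next lemma is standard in discrete convex analysis (Murota, 2003).

**Lemma A.1.** *Let $\mathcal A$ be finite and satisfy H1, and let $E_1,\dots,E_k$ be the atoms it generates. For a band event $K$, the set $J=\{(N_x(E_a))_{a\le k}:x\in K\}$ is M-convex.*

*Proof.* Fix $x_0\in\mathcal X$ and replace every set containing $x_0$ by its complement. Since $N_x(A^c)=n-N_x(A)$, $K$ remains a band event. By H1, any two sets are now nested or disjoint. Together with $\mathcal X$ and the atoms, they form a tree in which the children of a node partition it.

Let $\alpha,\beta\in J$ with $\alpha_a>\beta_a$, and put $w(A)=\sum_{E_r\subset A}(\alpha_r-\beta_r)$. Climb from $E_a$ to its first ancestor with $w\le0$, which exists because $w(\mathcal X)=0$. This ancestor has a child with $w>0$, hence also a child with $w<0$. Descend from the latter through nodes with $w<0$ to a leaf $E_b$.

Replacing $\alpha$ by $\alpha-e_a+e_b$ lowers counts only at nodes with $w>0$ and raises them only at nodes with $w<0$. Every count that changes moves one unit toward its value under $\beta$, so all constraints still hold. ∎

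For a polynomial in $d$ variables, let $\operatorname{Cap}(p)=\inf_{z>0}p(z)/(z_1\cdots z_d)$.

**Lemma A.2** (Gurvits, 2009). *If $p$ is Lorentzian of degree $n$ in $n$ variables, then its coefficient of $z_1\cdots z_n$ is at least $(n!/n^n)\operatorname{Cap}(p)$.*

*Proof.* Set $p_n=p$ and $p_{d-1}=\partial_dp_d|_{z_d=0}$. By (L2), each $p_d$ is Lorentzian of degree $d$, or zero. Fix $d\ge2$ and $z_1,\dots,z_{d-1}>0$, and let $r(t)=p_d(z_1,\dots,z_{d-1},t)$. We claim that
$$\inf_{t>0}r(t)/t\le\big(d/(d-1)\big)^{d-1}r'(0).$$
If $r(0)=0$, let $t\to0$. Otherwise (L3) gives $r(t)\le r(0)\big(1+\frac{tr'(0)}{d\,r(0)}\big)^d$. Take $t=\frac{d\,r(0)}{(d-1)r'(0)}$, or let $t\to\infty$ if $r'(0)=0$. This proves the claim.

Hence $\operatorname{Cap}(p_{d-1})\ge((d-1)/d)^{d-1}\operatorname{Cap}(p_d)$. The product of these factors over $2\le d\le n$ is $n!/n^n$, and $\operatorname{Cap}(p_1)$ is the required coefficient. ∎

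### A.2 Proof of Theorem 2.1

Write $\gamma=\nu^{\otimes n}(K)$, $Q=\nu^{\otimes n}(\cdot\mid K)$ and $g=d\bar P/d\nu\le1/\gamma$. For $z\in(0,\infty)^n$, put
$$P_z=\frac1n\sum_iz_iP_i,\qquad \rho_z=\frac{dP_z}{d\bar P},\qquad \pi_i=\frac1n\frac{dP_i}{d\bar P}.$$
Then $\sum_i\pi_i=1$ and $\rho_z=\sum_i\pi_iz_i$. By concavity of the logarithm,
$$n\int\log\rho_z\,d\bar P\ge n\sum_i\log z_i\int\pi_i\,d\bar P=\sum_i\log z_i .$$
Every marginal of $Q$ equals $\bar P$, and $\int\log g\,d\bar P=\mathrm{KL}(\bar P\|\nu)\ge0$. Jensen's inequality therefore gives
$$P_z^{\otimes n}(K)=\gamma\,\mathbb E_Q\prod_j(\rho_zg)(x_j)\ge\gamma\exp\Big(n\int\log(\rho_zg)\,d\bar P\Big)\ge\gamma\,z_1\cdots z_n.\tag{4}$$

Let $K'\supset K$ be defined by finitely many of the constraints, with atoms $E_a$ and count set $J$. By the multinomial formula,
$$p(z):=P_z^{\otimes n}(K')=n!\,f_J\big(P_z(E_1),\dots,P_z(E_k)\big).$$
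This polynomial is Lorentzian by Lemma A.1, (L1) and (L2), and $\operatorname{Cap}(p)\ge\gamma$ by (4). Since $K'$ is permutation invariant, the coefficient of $z_1\cdots z_n$ in $p$ is $(n!/n^n)(P_1\otimes\dots\otimes P_n)(K')$. Lemma A.2 yields $(P_1\otimes\dots\otimes P_n)(K')\ge\gamma$. Finally, let $K'$ decrease to $K$. ∎

### A.3 Proof of Theorem 2.2

Take $A,B$ violating H1, and choose points $x_{st}$, $s,t\in\{0,1\}$, with $(\mathbb 1_A,\mathbb 1_B)(x_{st})=(s,t)$. Let $\nu$ be uniform on these four points and let $K=\{N(A)=N(B)=n/2\}$. Then $\nu^{\otimes n}(K)>0$. Flipping either index preserves $K$, so $\nu_K=\nu$.

On $K$, the points $x_{01}$ and $x_{10}$ occur equally often, so their total count is even. Let $n/2$ sources be uniform on $\{x_{00},x_{11}\}$, and let the others be uniform on $\{x_{01},x_{10}\}$. Their average is $\nu$, but this total count is always $n/2$, which is odd. ∎

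## B Recentering: Proofs of Theorem 3.1 and Corollaries 3.2 and 4.1

**Lemma B.1.** *Let $K\subset[0,1]^n$ be a band event over sets of the form $[0,t]$ or $[0,t)$, with $\gamma=\mathbb P(U\in K)>0$. Put*
$$T(t)=\mathbb P(U_1\le t\mid U\in K),\qquad H(u)=\max\{t\in[0,1]:T(t)\le u\}.$$
*On an extension of the probability space there is a vector $Y$ with $\mathbb P(Y\in K)\ge\gamma$ such that, almost surely,*
$$X_i=\bar F^{-1}(T(Y_i))\ \text{ for all }i,\qquad F_n=F^Y\circ H\circ\bar F .$$
*Consequently,*
$$D_n^{\rm het}\le\|F^Y-\mathrm{id}\|_\infty+\|T-\mathrm{id}\|_\infty .\tag{5}$$

*Proof.* Given the data, draw $V_i$ uniformly on $[\bar F(X_i-),\bar F(X_i)]$, independently. The average law of the $V_i$ is the law of the randomized probability transform of a draw from $\bar P$, so it is uniform. Also $X_i=\bar F^{-1}(V_i)$ almost surely.

Let $Y_i=T^{-1}(V_i)$, where $T^{-1}$ is the quantile function. The $Y_i$ are independent and their average distribution function is $T$. Theorem 2.1 with $\nu$ uniform gives $\mathbb P(Y\in K)\ge\gamma$.

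Since $T$ is continuous, $T(Y_i)=V_i$. Therefore $X_i\le x$ if and only if $T(Y_i)\le\bar F(x)$, that is, $Y_i\le H(\bar F(x))$. Finally, $T(H(u))=u$, so $\|H-\mathrm{id}\|_\infty\le\|T-\mathrm{id}\|_\infty$, and (5) follows. ∎

*Proof of Theorem 3.1.* Apply Lemma B.1 to the event in (1). On $\{Y\in K\}$ we have $T(a_j)\le T(Y_{(j)})\le T(b_j)$. Moreover, $\bar F(X_{(j)}-)\le T(Y_{(j)})\le\bar F(X_{(j)})$. ∎

*Proof of Corollary 3.2.* The first inequality is trivial if $\mathbb P(D_n\le\varepsilon)=0$. Otherwise apply Lemma B.1 to $K=\{y:\|F^y-\mathrm{id}\|_\infty\le\varepsilon\}$. The second inequality is Massart's. ∎

*Proof of Corollary 4.1.* Use the same $K$ with $\varepsilon=\sqrt{\log(2/\delta)/(2n)}$, so that $\alpha:=\mathbb P(U\notin K)\le\delta$. If $\alpha=0$, then $T=\mathrm{id}$. Otherwise fix $t$ and let
$$W=\tfrac12\big[(F^U(t)-t)-(F^U(1-t)-(1-t))\big].$$
The event $K$ is invariant under $y\mapsto1-y$, and $\mathbb EW=0$. Hence
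$$T(t)-t=\mathbb E[W\mid U\in K]=-\frac{\alpha}{1-\alpha}\,\mathbb E[W\mid U\notin K].$$
The variable $W$ is an average of $n$ independent centered variables, each with range at most $1/2$. Hoeffding's lemma and Jensen's inequality give $s\,\mathbb E[W\mid U\notin K]\le\log(1/\alpha)+s^2/(32n)$ for all real $s$. Optimizing over $s$,
$$\|T-\mathrm{id}\|_\infty\le\frac{\alpha}{1-\alpha}\sqrt{\frac{\log(1/\alpha)}{8n}}\le\frac{\delta\,\varepsilon}{2(1-\delta)},$$
because $\alpha\sqrt{\log(1/\alpha)}$ increases on $(0,1/2]$. Now apply (5). ∎

## C Stochastic Domination: Proof of Theorem 4.2

### C.1 Reduction to a confined random walk

Let $S_j=\xi_1+\dots+\xi_j$, where the $\xi_i+1$ are i.i.d. Poisson variables with mean one. For an integer $m\ge0$, let
$$\mathcal E=\{S_n=0,\ |S_j|\le m\text{ for all }j\le n\}.$$

**Lemma C.1.** *There is a universal $C_0$ such that $|\mathbb E[S_t\mid\mathcal E]|\le C_0$ for all $m$, $n$ and $0\le t\le n$.*

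*Proof of Theorem 4.2, given Lemma C.1.* Put $m=\lfloor n\varepsilon\rfloor$ and
$$K=\{y:\ |nF^y(j/n)-j|\le m\ \text{ for }j=1,\dots,n\}.$$
Then $\mathbb P(U\in K)\ge\mathbb P(D_n\le\varepsilon)$ and $\mathbb P(U\in K)>0$. On $K$ we have $\|F^y-\mathrm{id}\|_\infty\le(m+1)/n$.

The counts of $U$ in the $n$ grid cells have the law of i.i.d. Poisson variables conditioned on summing to $n$. Hence $nT(j/n)-j=\mathbb E[S_j\mid\mathcal E]$. The event $K$ depends only on these counts, so $T$ is linear on each cell and $\|T-\mathrm{id}\|_\infty\le C_0/n$. Lemma B.1 gives (3) with $C=C_0+1$.

For the converse, it suffices to treat $0\le C<1/2$. Choose $\lambda>1/2$ with $\lambda'=\lambda+C<1$, and let $\varepsilon=\lambda/n$. Then $\mathbb P(D_n\le\varepsilon)>0$. When $\bar P$ is uniform, $D_n^{\rm het}\le\lambda'/n$ forces every observation into
$$\bigcup_{j=1}^n\Big[\frac{j-\lambda'}{n},\frac{j-1+\lambda'}{n}\Big].$$
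The complement of this set in $[0,1]$ has length $2(1-\lambda')$. For large $n$ it contains a set $B$ of length $1/n$. Let $P_1$ be uniform on $B$, and let the other sources be uniform on $[0,1]\setminus B$. Then $\bar P$ is uniform and $D_n^{\rm het}>\varepsilon+C/n$ almost surely. ∎

It remains to prove Lemma C.1. Since $|S_t|\le m$ on $\mathcal E$, we may assume that $m$ exceeds any fixed universal constant.

### C.2 Resolvent estimates

Let $I=\{-m,\dots,m\}$. We extend elements of the complex space $\ell^2(I)$ by zero to $\mathbb Z$, and write $\|\cdot\|$ for the $\ell^2$ norm and the associated operator norm. Define
$$(f,g)=\sum_xf(x)g(x),\qquad Rf(x)=f(-x),\qquad\nabla f(x)=f(x+1)-f(x).$$
Let $\Delta$ be the centered second difference. Both $\nabla$ and $\Delta$ are taken on all of $\mathbb Z$. The seminorm
$$[f]=\|\nabla f\|+\|f-Rf\|$$
measures roughness and asymmetry together. We use the elementary inequalities $\|f\|\le Cm\|\nabla f\|$ and $|f(0)|^2\le2\|f\|\|\nabla f\|$.

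Let $\mathsf Pf(x)=\mathbb Ef(x+\xi_1)$ for $x\in I$, and let $L=\mathrm{Id}-\mathsf P$. Then $\mathsf P^{\top}=R\mathsf PR$, and $\mathsf P$ is the compression to $I$ of the convolution with symbol
$$\varphi(\theta)=\exp(e^{i\theta}-1-i\theta).$$
Let $L_0$ be the compression of $-\Delta/2$, whose symbol is $1-\cos\theta$. It is self-adjoint and commutes with $R$.

We have $1-|\varphi|\ge c(1-\cos\theta)$ and $|1-\varphi|\le C(1-\cos\theta)$. So, for a universal $a\ge1$, $\varphi$ takes values in the convex set $\{w:|1-w|\le a(1-|w|)\}$. Define the larger convex set
$$\Sigma=\{z:|1-z|\le2a(1-|z|)\}.$$
Throughout, $\zeta=z-1$, $\kappa=|\zeta|+m^{-2}$, $G=(z-\mathsf P)^{-1}=(\zeta+L)^{-1}$, and $\delta_0$ is the unit vector at $0$.

**Lemma C.2.** *For $z\in\partial\Sigma$, we have $[G\delta_0]\le C\kappa^{-1/4}$. At $z=1$, with $u=L^{-1}\delta_0$, we also have*
$$\|u\|\le Cm^{3/2},\quad\|\nabla L^{-1}\|\le Cm,\quad\|u-L_0^{-1}\delta_0\|\le Cm^{1/2},\quad\|L^{-1}-L_0^{-1}\|\le Cm.\tag{6}$$

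*Proof. Step 1: coercivity.* For $\|f\|=1$, Parseval's identity shows that $w=(\bar f,\mathsf Pf)$ is an average of values of $\varphi$, and that $|1-w|\ge c\|\nabla f\|^2$. The function $2a(1-|\cdot|)-|1-\cdot|$ is $(2a+1)$-Lipschitz. It vanishes at $z$ and is at least $|1-w|$ at $w$. Thus $|1-w|\le(2a+1)|z-w|$, and so $|z-w|\ge c(|\zeta|+|1-w|)$. For all $f$, this gives
$$|(\bar f,(\zeta+L)f)|\ge c\big(\kappa\|f\|^2+\|\nabla f\|^2\big).\tag{7}$$
The same argument places the spectrum of $\mathsf P$ in the interior of $\Sigma$. Taking $f=Gg$ and $f=G\delta_0$ in (7) yields
$$\|G\|\le C\kappa^{-1},\quad\|\nabla G\|\le C\kappa^{-1/2},\quad\|G\delta_0\|\le C\kappa^{-3/4},\quad\|\nabla G\delta_0\|\le C\kappa^{-1/4}.\tag{8}$$
These bounds suffice when $|\zeta|>1/4$, so assume $|\zeta|\le1/4$.

The points $1-re^{i\psi}$ with $0<r\le1/4$ and $|\psi|\le\pi/4$ are interior to $\Sigma$. Hence $|\zeta+s|\ge c(|\zeta|+s)$ for all $s\ge0$. It follows that (7) and (8) also hold for $L_0$ and $G_0=(\zeta+L_0)^{-1}$.

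*Step 2: regularity of $G_0$.* Say that $v$ has *size* $s$ if
$$\|\nabla v\|\le s\kappa^{-1/4},\qquad\|\nabla v\|_\infty\le s,\qquad\Delta v=p+r\ \text{ with }\ \|p\|_1\le s,\ \|r\|\le s\kappa^{1/4}.$$
We show that $G_0g$ has size $C\kappa^{-1/4}\|g\|$ and that $G_0\delta_0$ has size $C$. For a sequence $w$ on $\ell$ consecutive sites, with successive differences $w'$, we have
$$\|w\|_\infty^2\le\|w\|^2/\ell+2\|w\|\|w'\|.\tag{9}$$

Let $v=G_0g$. On $I$, $\Delta v=2\zeta v-2g$, which has norm at most $C\|g\|$. Apply (9) to $\nabla v$ on $\{-m-1,\dots,m\}$. Using (8) and $1/m\le\kappa^{1/2}$, we get $\|\nabla v\|_\infty\le C\kappa^{-1/4}\|g\|$. Outside $I$, $\Delta v$ is supported on $\pm(m+1)$, where it is bounded by $\|\nabla v\|_\infty$. These two entries form $p$.

Now let $v=G_0\delta_0$, which is even. On $I$, $\Delta v=2\zeta v-2\delta_0$, and $\|\zeta v\|\le C\kappa^{1/4}$. Applying (9) to $\nabla v$ on $\{0,\dots,m\}$ gives $\|\nabla v\|_\infty\le C$. Take $r=2\zeta v$, so that $p$ has three bounded entries.

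*Step 3: comparison.* The symbol $\cos\theta-\varphi(\theta)$ of $V=L-L_0$ is smooth and vanishes to third order at $0$. Hence $V$ is the compression of $\nabla^\top\mathsf k\Delta$, where $\mathsf k$ is convolution with a fixed summable sequence. If $v,v'$ have sizes $s,s'$ and $f\in\ell^2(I)$ is arbitrary, it follows that
$$|(v,Vv')|\le Css',\qquad|(f,Vv)|+|(v,Vf)|\le C\|\nabla f\|\|\Delta v\|\le Cs\|\nabla f\|.$$
Taking $f=GVv'$ in (7) gives $\|\nabla GVv'\|\le Cs'$, and therefore $|(v,VGVv')|\le Css'$.

Now use the identity $G-G_0=-G_0VG_0+G_0VGVG_0$, the symmetry $G_0^\top=G_0$, and Step 2. They give
$$\|(G-G_0)\delta_0\|\le C\kappa^{-1/4},\qquad\|G-G_0\|\le C\kappa^{-1/2}.$$
Since $G_0\delta_0$ is even, these bounds and (8) prove all the claims. ∎

### C.3 Approximate symmetry of the killed walk

Let $h_j=\mathsf P^j\delta_0$ and $\sigma_j=\min\{\sqrt{j+1},m\}$.

**Lemma C.3.** *For all sufficiently large $m$ there is $\varrho\in[1/2,1]$ such that, for all $j\ge0$ and $n\ge1$,*
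$$[h_j]\le C\varrho^j\sigma_j^{-3/2},\qquad h_n(0)\ge c\,\varrho^n/\sigma_n .$$

*Proof. Step 1: the leading eigenvalue.* The smallest eigenvalue of $L_0$ is $\mu=1-\cos\frac{\pi}{2m+2}\asymp m^{-2}$. It is simple, with unit eigenvector $\phi(x)=(m+1)^{-1/2}\cos\frac{\pi x}{2m+2}$. All other eigenvalues are at least $3\mu$. Let $\Pi_0$ be the orthogonal projection onto $\phi$.

By (6), $\mu L^{-1}$ is within $C/m$ of the self-adjoint matrix $\mu L_0^{-1}$, whose spectrum lies in $\{1\}\cup(0,1/3]$. Hence every eigenvalue of $\mu L^{-1}$ is within $C/m$ of this set. Exactly one of them, counted with multiplicity, is near $1$. It is real, and its spectral projection satisfies $\|\Pi-\Pi_0\|\le C/m$. The corresponding eigenvalue of $\mathsf P$ is
$$\varrho=1-\mu\,(1+O(1/m)).$$
An eigenvalue $z$ of $\mathsf P$ with $\operatorname{Re}z\ge1-2\mu$ lies in $\Sigma$, so $|1-z|\le4a\mu$. Then $(1-z)/\mu$ is within $C/m$ of $\{1\}\cup[3,\infty)$, which forces $z=\varrho$.

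Since $\Pi\delta_0=(1-\varrho)\Pi u$, (6) gives $\|\Pi\delta_0-\phi(0)\phi\|\le Cm^{-3/2}$. Also $\Pi\delta_0=(1-\varrho)L^{-1}\Pi\delta_0$, so $\|\nabla\Pi\delta_0\|\le Cm^{-3/2}$. Using $\Pi^2=\Pi$ and $\Pi^\top=R\Pi R$, we obtain
$$[\Pi\delta_0]\le Cm^{-3/2},\qquad(\Pi\delta_0)(0)=(R\Pi\delta_0,\Pi\delta_0)=\frac1{m+1}+O(m^{-2}).\tag{10}$$

*Step 2: the remaining spectrum.* Let $\Gamma$ be the boundary of $\Sigma\cap\{\operatorname{Re}z\le1-2\mu\}$. It encloses all eigenvalues of $\mathsf P$ except $\varrho$. We claim that, on $\Gamma$,
$$[G\delta_0]\le C|\zeta|^{-1/4},\qquad|z|\le\varrho\,e^{-c|\zeta|}.\tag{11}$$

On $\Gamma\cap\partial\Sigma$, the first bound is Lemma C.2. On the vertical segment, $\operatorname{Re}\zeta=-2\mu$ and $|\zeta|\asymp m^{-2}$. There the matrix $B_0=(\mathrm{Id}+\zeta L_0^{-1})^{-1}$ has norm at most $3$ and commutes with $R$. By (6), $B=(\mathrm{Id}+\zeta L^{-1})^{-1}$ satisfies $\|B-B_0\|\le C/m$. Since $G\delta_0=Bu$ and $[u]\le Cm^{1/2}$, we get
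$$\|G\delta_0\|\le Cm^{3/2},\qquad\|G\delta_0-RG\delta_0\|\le Cm^{1/2}.$$
The identity $G\delta_0=u-\zeta L^{-1}G\delta_0$ then gives $\|\nabla G\delta_0\|\le Cm^{1/2}$. This proves the first bound in (11).

For the second, let $s=1-\operatorname{Re}z\ge2\mu$, so that $|\zeta|\le2as$. If $s\le1/(16a^2)$, then $|z|^2=1-2s+|\zeta|^2\le e^{-7s/4}$, while $\varrho\ge e^{-5\mu/4}\ge e^{-5s/8}$. Thus $|z|/\varrho\le e^{-s/4}$. For larger $s$, $|z|$ is bounded away from $1$, whereas $\varrho\to1$ as $m\to\infty$. This proves (11).

By Cauchy's formula,
$$h_j=\varrho^j\,\Pi\delta_0+r_j,\qquad r_j=\frac1{2\pi i}\oint_\Gamma z^jG\delta_0\,dz .$$
The curve $\Gamma$ is convex, so its length inside $\{|\zeta|\le r\}$ is at most $2\pi r$. Summing (11) over dyadic values of $r$ gives
$$[r_j]\le C\varrho^j(j+1)^{-3/4}.$$
Together with (10), this proves the bound on $[h_j]$.

*Step 3: the lower bound.* We have
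$$|r_n(0)|\le C\sqrt m\,\|\nabla r_n\|\le C\varrho^nm^{-1}(m^2/n)^{3/4}.$$
By (10), there is a universal $M$ such that $h_n(0)\ge\varrho^n/(4m)$ whenever $n\ge Mm^2$.

For $n<Mm^2$, the Poisson representation of Section C.1 gives
$$h_n(0)=\mathbb P(\mathcal E)\ge\mathbb P(S_n=0)\,\mathbb P(nD_n\le m)\ge cn^{-1/2}\,\mathbb P(nD_n\le m).$$
The last probability is $1$ if $n\le m$. Otherwise it is at least $\mathbb P(\sqrt nD_n\le M^{-1/2})$. Since $n>m$ is large, Kolmogorov's limit theorem bounds this below by a positive universal constant. Finally, $n^{-1/2}\ge c/\sigma_n$ in this range, and $\varrho\le1$. ∎

### C.4 Proof of Lemma C.1

On $\ell^2(I)$, define $\mathsf Xf(x)=xf(x)$ and $\mathsf Df(x)=\mathbb E[\xi_1f(x+\xi_1)]$. The walk started at $0$ and killed outside $I$ has mass function $(\mathsf P^\top)^j\delta_0=Rh_j$ at time $j$. By the Markov property,
$$\mathbb E[S_t\mid\mathcal E]=\frac{(Rh_t,\mathsf Xh_{n-t})}{h_n(0)},\qquad\mathbb E[\xi_{j+1}\mid\mathcal E]=\frac{(Rh_j,\mathsf Dh_{n-j-1})}{h_n(0)}.\tag{12}$$
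Since $R\mathsf XR=-\mathsf X$ and $R\mathsf DR=\mathsf D^\top$,
$$2(Rg,\mathsf Xf)=(Rg-g,\mathsf Xf)+(g,\mathsf X(f-Rf)),$$
$$2(Rg,\mathsf Df)=(g,(\mathsf D+\mathsf D^\top)f)+(Rg-g,\mathsf Df)+(\mathsf Dg,Rf-f).$$
The symbol of $\mathsf D$ is $(e^{i\theta}-1)\varphi(\theta)$. Its modulus is at most $|e^{i\theta}-1|$, and its real part is $O(\theta^2)$. Using also $\|f\|\le Cm\|\nabla f\|$, we obtain
$$|(Rg,\mathsf Xf)|\le Cm^2[g][f],\qquad|(Rg,\mathsf Df)|\le C[g][f].\tag{13}$$

The first formula in (12) changes sign under $t\mapsto n-t$, so we may assume $t\le n/2$.

If $t\ge m^2$, then $\sigma_t=\sigma_{n-t}=\sigma_n=m$. By (12), (13) and Lemma C.3,
$$|\mathbb E[S_t\mid\mathcal E]|\le C\,m^2\cdot m^{-3}\cdot m=C.$$

If $t<m^2$, then for $j<t$ we have $\sigma_j=\sqrt{j+1}$ and $\sigma_{n-j-1}\ge\sigma_n/\sqrt2$. Summing the second formula in (12) gives
$$|\mathbb E[S_t\mid\mathcal E]|\le C\sigma_n^{-1/2}\sum_{j<t}(j+1)^{-3/4}\le C\,t^{1/4}\sigma_n^{-1/2}\le C,$$
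because $t\le\sigma_n^2$. This proves Lemma C.1 and completes the proof of Theorem 4.2. ∎
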